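# The Trace Norm Is the Best Convex Spectral Regularizer for Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-task learning methods penalize a convex function of the singular values of the task matrix. It is natural to expect the best such function to depend on the spectrum of the tasks. We show that, with isotropic inputs and many more tasks than features, it does not. For orthogonal designs, and for Gaussian designs in the proportional regime, the tuned trace norm is asymptotically at least as accurate as every convex spectral regularizer. This holds for every task covariance, of low rank or not, and the competitor may be chosen with knowledge of the data and of the true tasks. For Gaussian designs we require only that the competitor does not interpolate the data. We give the optimal error and the optimal regularization parameter through one explicit scalar equation. Both convexity and the large number of tasks are needed.

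## 1 Introduction

A common way to learn several tasks together is to arrange their weight vectors in a matrix and to penalize its singular values. The basic example is the trace norm [1]. Argyriou, Micchelli, Pontil and Ying [2] embedded it in a family of regularizers $\Omega_f$, indexed by a spectral function, which includes the Schatten $L_p$ prenorms for $p\le 2$. Later proposals include the cluster, box and spectral $k$-support norms [13, 17]. The purpose of these families is to let the penalty match the way in which the spectrum of the tasks decays.

The experiments in [2] contain a curious finding. On both data sets the best Schatten *norm* was the trace norm, while on one of them a nonconvex exponent $p<1$ did better still. We ask whether this is an accident of the data. *Is there a task covariance for which some other convex spectral regularizer improves on the trace norm?* For isotropic inputs and many tasks, we show that there is none.

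The closest earlier work is that of Celentano and Montanari [7], extended to other designs in [20]. They bound the error of permutation-symmetric convex penalties in single-task regression by an infimum over proximal maps. Under a log-concavity condition this infimum equals a Bayes value, and the best penalty then depends on the prior. In our problem the convex optimum generally falls short of the Bayes value, and yet one fixed norm attains it for all signals. Error bounds for the trace norm in multi-task learning appear in [6, 16]. Its optimality for low rank recovery, under criteria based on restricted isometry, is shown in [21], and [14] studies optimal regularizers under a likelihood criterion. To our knowledge, no earlier result compares the error of the trace norm with that of all other convex spectral regularizers at an arbitrary task matrix.

We state the main theorem in Section 2. In Section 3 we treat orthogonal designs, where the reason for the result is easiest to see. In Section 4 we prove the theorem for Gaussian designs, building on the observation of [2] that spectral regularization amounts to learning one kernel shared by all tasks. In Section 5 we show that the trace norm can be beaten by taking $p<1$, and also when the number of tasks is only proportional to the number of features.

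## 2 Comparing Spectral Regularizers

In this section, we describe the model and state the main result. There are $T$ tasks, given by the columns $w_t$ of a deterministic matrix $W\in\mathbb R^{d\times T}$. Each task has $m$ examples with standard Gaussian inputs and Gaussian noise of variance $\sigma^2>0$. After dividing the data by $\sqrt m$, we observe
$$y_t=X_tw_t+\epsilon_t,$$
where $X_t\in\mathbb R^{m\times d}$ has $N(0,1/m)$ entries, $\epsilon_t\in\mathbb R^m$ has $N(0,\sigma^2/m)$ entries, and all entries are independent.

For $d\times T$ matrices we write
$$[V,V']=\tfrac1T VV'^\top,\qquad \langle V,V'\rangle=\operatorname{tr}[V,V'],\qquad \|V\|^2=\langle V,V\rangle .$$
Thus $\|V-W\|^2$ is the excess prediction error of $V$, averaged over the tasks. We let $s_1(V)\ge s_2(V)\ge\cdots$ be the singular values of $V/\sqrt T$ and put $\|V\|_{\rm tr}=\sum_i s_i(V)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$ are the usual operator and trace norms. Note that $\|[V,V']\|_1\le\|V\|\,\|V'\|$.

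A *convex spectral regularizer* is a closed proper convex function $\Omega$ on $\mathbb R^{d\times T}$ which depends only on the singular values. Every convex $\Omega_f$ of [2] is an example. We absorb the regularization parameter into $\Omega$ and consider the problem
$$\min_V\ \tfrac12\operatorname{Err}(V)+\Omega(V),\qquad \operatorname{Err}(V)=\frac1T\sum_t|y_t-X_tv_t|^2. \tag{2.1}$$
Let $Z(V)$ be the matrix with columns $X_t^\top(y_t-X_tv_t)$. Then $V$ solves (2.1) if and only if $Z(V)\in\partial\Omega(V)$.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of the task covariance $\Sigma=[W,W]$. For $\theta>0$ define
$$g_i(\theta)=\Big(1+\frac{m\mu_i}{\theta}\Big)^{-1/2},\qquad h(\theta)=\frac1d\sum_i g_i(\theta),\qquad \rho(\theta)=\frac{d\theta}{m}\big(1-h(\theta)^2\big).$$
The ratio $\rho(\theta)/\theta$ is nonincreasing, and Jensen's inequality gives
$$h(\theta)^2\ge\Big(1+\frac{m\operatorname{tr}\Sigma}{d\theta}\Big)^{-1},\qquad \rho(\theta)\le\operatorname{tr}\Sigma. \tag{2.2}$$
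Hence the equation $\theta=\sigma^2+\rho(\theta)$ has a unique solution $\theta_*$. We set
$$R_*=\rho(\theta_*),\qquad \lambda_*=\frac{\sigma^2h(\theta_*)}{\sqrt{m\theta_*}}. \tag{2.3}$$
The monotonicity of $\rho(\theta)/\theta$ also yields
$$\sigma^2+\rho(\theta)-\theta\ \ge\ \frac{\sigma^2}{\theta_*}(\theta_*-\theta)\qquad\text{for }0<\theta\le\theta_*. \tag{2.4}$$

**Theorem 2.1.** *Fix $\sigma>0$ and $L\ge1$. Consider any sequence of problems with*
$$m\to\infty,\qquad \frac1L\le\frac dm\le L,\qquad \max_t|w_t|\le L,\qquad \frac Td\to\infty,\qquad \log T=o(m).$$
*For every $\eta>0$, the following hold with probability tending to one.*

*(a) Every solution $\hat W$ of (2.1) with $\Omega=\lambda_*\|\cdot\|_{\rm tr}$ satisfies $\big|\,\|\hat W-W\|^2-R_*\big|\le\eta$.*

*(b) Simultaneously for all convex spectral regularizers, every solution $\hat W$ of (2.1) with $\operatorname{Err}(\hat W)\ge\eta$ satisfies $\|\hat W-W\|^2\ge R_*-\eta$.*

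No assumption is made on the shape of the spectrum of $\Sigma$. Since (b) is simultaneous, the regularizer may depend on both $W$ and the data.

The condition $\operatorname{Err}(\hat W)\ge\eta$ excludes solutions that nearly interpolate. For small $\eta$ it is automatic when $d/m$ stays below a constant less than one, because the least squares residual is $\sigma^2(1-d/m)+o(1)$. When $d>m$, some condition is needed, since for $\Omega=0$ one could select the interpolant nearest to $W$.

We shall use three standard facts.

* **Subgradients** [15]. If $\Omega$ is a convex spectral regularizer and $S\in\partial\Omega(V)$, then $S$ and $V$ have a simultaneous singular value decomposition in which both sequences of singular values are nonincreasing.
* **Proximal maps** [18]. The map $\operatorname{prox}_\Omega(Y)=\arg\min_V\{\frac12\|Y-V\|^2+\Omega(V)\}$ takes the value $V$ if and only if $Y-V\in\partial\Omega(V)$. Proximal maps are exactly the 1-Lipschitz gradients of convex functions.
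* **Gaussian matrices** [8]. An $m\times n$ matrix with independent $N(0,1/m)$ entries has norm at most $1+\sqrt{n/m}+x$, except with probability $e^{-mx^2/2}$. For $n\le m$, its least singular value is at least $1-\sqrt{n/m}-x$, except with the same probability.

## 3 Orthogonal Designs via Chebyshev's Inequality

In this section, we solve an idealized denoising problem exactly. Given $\theta>0$, put $\tau=\sqrt{\theta/m}$. We call $(W,U)$ an *ideal pair at level $\theta$* if
$$[W,W]=\Sigma,\qquad [U,W]=0,\qquad [U,U]=\tau^2I .$$
These are the relations that independent noise satisfies in the limit of many tasks.

The singular values of $Y=W+U$ are $\nu_i=(\mu_i+\tau^2)^{1/2}$, so that $g_i=g_i(\theta)=\tau/\nu_i$. Suppose that $V$ is obtained from a singular value decomposition of $Y$ by replacing $\nu_i$ with $\nu_i-r_i$. Then $V-W=U-MY$, where $M$ has the left singular vectors as eigenvectors and $r_i/\nu_i$ as eigenvalues. Since $[Y,U]=\tau^2I$, expanding gives
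$$\|V-W\|^2=\sum_i(r_i-\tau g_i)^2+\tau^2\sum_i(1-g_i^2),\qquad \langle U,V-W\rangle=\tau^2\sum_i\Big(1-\frac{r_i}{\nu_i}\Big). \tag{3.1}$$

**Theorem 3.1.** *Let $(W,U)$ be an ideal pair at level $\theta$, and let $V_{\rm tr}$ be the proximal point of $Y=W+U$ for the regularizer $\tau h(\theta)\|\cdot\|_{\rm tr}$. Then $\|V_{\rm tr}-W\|^2=\rho(\theta)$. For every convex spectral regularizer $\Omega$, the matrix $V=\operatorname{prox}_\Omega(Y)$ satisfies*
$$\|V-W\|^2\ \ge\ \rho(\theta)+\|V-V_{\rm tr}\|^2 .$$

**Proof.** Write $h=h(\theta)$. The proximal map of $\lambda\|\cdot\|_{\rm tr}$ corresponds to $r_i=\min(\lambda,\nu_i)$. Since $\tau h\le\tau\le\nu_i$, the matrix $V_{\rm tr}$ corresponds to $r_i=\tau h$ for all $i$. By (3.1), its error is $d\tau^2(1-h^2)=\rho(\theta)$.

For general $\Omega$ we have $Y-V\in\partial\Omega(V)$. By the fact on subgradients, $V$ has the form considered in (3.1), with $r_i=s_i(Y-V)$ nonincreasing. Subtracting the two instances of (3.1) and using $\sum_i(h-g_i)=0$, we obtain
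$$\|V-W\|^2-\rho(\theta)=\sum_i(r_i-\tau h)^2+2\tau\sum_ir_i(h-g_i).$$
The first sum is $\|V-V_{\rm tr}\|^2$. The sequences $r_i$ and $h-g_i$ are both nonincreasing, and the latter has mean zero. The second sum is therefore nonnegative by Chebyshev's sum inequality. □

The proof shows why the shape of the spectrum is irrelevant. The best unconstrained choice in (3.1) is $r_i=\tau^2/\nu_i$. This is the Bayes rule for Gaussian tasks, which is the target of empirical Bayes methods [10], and it shrinks large singular values *less* than small ones. Convexity forces us to shrink them *at least as much*. The best compromise is to shrink all of them equally, as the trace norm does. Low rank plays no part, and indeed $V_{\rm tr}$ has full rank whenever $\Sigma\neq0$.

A computation similar to (3.1) compares block soft thresholding with James–Stein shrinkage in [9]. The idea of projecting an ideal rule onto monotone functions is used to design convex losses in [11].

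Theorem 3.1 gives a finite sample result for orthogonal designs. In a worst-case form, it covers regularizers that are not spectral as well.

**Corollary 3.2.** *Replace the Gaussian designs by fixed matrices with $X_t^\top X_t=I$. Let $T\ge2d$, $\tau=\sigma/\sqrt m$ and $\rho=\rho(\sigma^2)$. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le3\tau^2d^2/T$ such that the solution of (2.1) satisfies*

* *$\|\hat W-W\|\le\sqrt\rho+\xi$ for $\Omega=\tau h(\sigma^2)\|\cdot\|_{\rm tr}$;*
* *$\|\hat W-W\|\ge\sqrt\rho-\xi$ for all convex spectral $\Omega$.*

*Moreover, for any fixed closed proper convex $\Omega$, there is a task matrix with the same singular values as $W$ at which the root mean square error is at least $\sqrt\rho-\tau d\sqrt{3/T}$.*

**Proof.** The solution is $\operatorname{prox}_\Omega(W+U)$, where $U$ has independent $N(0,\tau^2)$ entries. Let $\Pi$ be an orthogonal projection of rank $d$ on $\mathbb R^T$ with $W\Pi=W$. Put $U'=U(I-\Pi)$ and $U_0=\tau[U',U']^{-1/2}U'$. Then $(W,U_0)$ is an ideal pair, and $\xi=\|U-U_0\|$ satisfies
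$$\xi^2=\|U\Pi\|^2+\sum_i(s_i(U')-\tau)^2\le\|U\Pi\|^2+\tau^{-2}\operatorname{tr}\big([U',U']-\tau^2I\big)^2 .$$
The two terms on the right have means $\tau^2d^2/T$ and $\tau^2\big(d^3+d(d+1)(T-d)\big)/T^2\le2\tau^2d^2/T$. The first two claims follow from Theorem 3.1, because proximal maps are 1-Lipschitz.

For the last claim, write $\operatorname{prox}_\Omega=\nabla\psi$, and let $\bar\psi(Y)$ be the Haar average of $\psi(OYQ)$ over orthogonal $O$ and $Q$. Then $\nabla\bar\psi$ is the proximal map of the convex spectral regularizer $\bar\psi^*-\frac12\|\cdot\|^2$. By Jensen's inequality and the invariance of the noise, its mean square error at $W$ is at most the average of the mean square errors of $\operatorname{prox}_\Omega$ at the matrices $OWQ$. Now apply the second claim. □

## 4 Gaussian Designs via Learning the Kernel

In this section, we prove Theorem 2.1. We first show that regression with a shared kernel reduces to an ideal pair, uniformly over the kernel. Uniformity is possible because a kernel has $O(d^2)$ parameters, while there are $mT\gg d^2$ examples.

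Let $L_1=2+\sqrt L$, and let $\mathcal G$ be the event that $\|X_t\|_{\rm op}\le L_1$ and $|\epsilon_t|\le2\sigma$ for all $t$. A given task violates these bounds with probability $e^{-cm}$ at most, so $\mathbb P(\mathcal G)\to1$.

### 4.1 Reduction to an Ideal Pair

Given $E\in\mathbb R^{d\times T}$ and $q>0$, we put
$$U=E+Z(W+E)/q,\qquad \theta=\sigma^2+\|E\|^2, \tag{4.1}$$
and define the *defect*
$$\operatorname{def}(E,q)=\|[U,W]\|_1+\Big\|[U,U]-\frac\theta mI\Big\|_1+\big|\langle U,E\rangle-(1-q)\theta\big|+\big|\operatorname{Err}(W+E)-q^2\theta\big| .$$
The correction in (4.1) is familiar from the analysis of message passing [3].

**Lemma 4.1.** *If $T\ge2d$, there is an ideal pair $(W_0,U_0)$ at level $\theta$ with*
$$\|W-W_0\|^2+\|U-U_0\|^2\le2\operatorname{def}(E,q).$$

**Proof.** Stack $W$ above $U$ and write the result as $\sqrt T\,G^{1/2}Q$, where $G\succeq0$ and $Q$ has $2d$ orthonormal rows. Let $G_0$ be block diagonal with blocks $\Sigma$ and $(\theta/m)I$. The two blocks of $\sqrt T\,G_0^{1/2}Q$ form an ideal pair. Its squared distance from $(W,U)$ is $\operatorname{tr}(G^{1/2}-G_0^{1/2})^2$. By the Powers–Størmer inequality [19], this is at most $\|G-G_0\|_1\le2\operatorname{def}(E,q)$. □

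Fix $\gamma\in(0,1]$. For a $d\times d$ matrix $K$ with $0\preceq K\preceq I/\gamma$, let $E(K)$ be the unique solution of the linear equation
$$E=K\,Z(W+E)-(I-\gamma K)W, \tag{4.2}$$
and let $q(K)=\frac1m\mathbb E\operatorname{tr}(I+X_1KX_1^\top)^{-1}$. By Jensen's inequality,
$$(1+\operatorname{tr}K/m)^{-1}\le q(K)\le1. \tag{4.3}$$

**Lemma 4.2.** *For fixed $\gamma$, the supremum of $\operatorname{def}(E(K),q(K))$ over $0\preceq K\preceq I/\gamma$ tends to zero in probability.*

For a single $K$, the moment formulas below are a variant of known formulas for ridge regression [12]. We derive them from the second-order Stein identity, as used in [4].

**Proof.** Constants in this proof depend only on $\gamma$, $L$ and $\sigma$.

*Step 1: one task.* Fix $K$ and $t$, drop the index $t$, and put $b=(I-\gamma K)w$. We will only use that $|b|\le L$. Let $A=(I+XKX^\top)^{-1}$ and $B=KX^\top A$, so that $\|A\|_{\rm op}\le1$ and $\|B\|_{\rm op}^2\le1/\gamma$. By (4.2), the residual $\alpha=\epsilon-Xe$ and the columns $z,e,u$ of $Z,E,U$ are given by
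$$\alpha=A(\epsilon+Xb),\qquad z=X^\top\alpha,\qquad e=Kz-b,\qquad u=(K+I/q)z-b .$$
The norms of these vectors have bounded moments of every order.

The Jacobian of $\alpha$ with respect to the $i$-th column $x_i$ of $X$ is $J_i=-e_iA-B_i\alpha^\top$. Here $e_i$ is the $i$-th coordinate of $e$ and $B_i^\top$ is the $i$-th row of $B$. Define $\zeta_i=x_i^\top\alpha-\frac1m\operatorname{tr}J_i$, that is,
$$\zeta=z+\frac{\operatorname{tr}A}{m}\,e+\frac1mB\alpha .$$
Gaussian integration by parts, applied once and twice, gives
$$\mathbb E\zeta=0,\qquad \mathbb E\zeta_i\zeta_j=\frac{\mathbb E|\alpha|^2}{m}\mathbf 1_{i=j}+\frac1{m^2}\mathbb E\operatorname{tr}(J_iJ_j).$$
The matrix with entries $\operatorname{tr}(J_iJ_j)$ has trace norm at most
$$\sum_i\operatorname{tr}(J_iJ_i^\top)\le2m\big(|e|^2+|\alpha|^2/\gamma\big).$$
The gradient of $\operatorname{tr}A$ in $X$ is $-2AB^\top$, so the Gaussian Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}A)\le4/\gamma$. As $0\le\operatorname{tr}A/m\le1$, it follows that $\mathbb E(\operatorname{tr}A/m-q)^4=O(m^{-2})$, and hence $\mathbb E|\zeta-qu|^2=O(1/m)$. Writing $\theta'=\mathbb E|\alpha|^2/q^2$, we conclude that
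$$|\mathbb Eu|=O(m^{-1/2}),\qquad \Big\|\mathbb Euu^\top-\frac{\theta'}mI\Big\|_1=O(m^{-1/2}). \tag{4.4}$$

It remains to identify $\theta'$. The first estimate holds for every $b$ with $|b|\le L$, and so
$$\big\|(K+I/q)\,\mathbb E[X^\top AX]-I\big\|_{\rm op}=O(m^{-1/2}).$$
With $N=K(K+I/q)^{-1}$, this gives
$$1-q=\tfrac1m\operatorname{tr}\big(K\,\mathbb E[X^\top AX]\big)=\tfrac1m\operatorname{tr}N+O(m^{-1/2}).$$
Since $e=N(u+b)-b$, we deduce from (4.4) that
$$\mathbb E\,u^\top e=(1-q)\theta'+O(m^{-1/2}). \tag{4.5}$$
On the other hand, $|\alpha|^2=\alpha^\top\epsilon-z^\top e$, where $\mathbb E\alpha^\top\epsilon=q\sigma^2$ and $z=q(u-e)$. Therefore $q\theta'=\sigma^2+\mathbb E|e|^2-\mathbb Eu^\top e$. Together with (4.5), this yields
$$\theta'=\sigma^2+\mathbb E|e|^2+O(m^{-1/2}). \tag{4.6}$$

*Step 2: all tasks and all kernels.* Let $\chi_t(K)=(w_t,e_t,z_t,\alpha_t)\in\mathbb R^{3d+m}$, and let $\Gamma(K)=\frac1T\sum_t\chi_t\chi_t^\top$. The four expressions inside the defect are affine functions of $\Gamma(K)$. By (4.3), their Lipschitz constants with respect to $\|\cdot\|_1$ are bounded. The number $q(K)$ is the same for all tasks, so (4.4)–(4.6) show that these expressions are $O(m^{-1/2})$ when evaluated at $\mathbb E\Gamma(K)$. It therefore suffices to prove that
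$$\sup_K\ \sup_{\|H\|_{\rm op}\le1}\big|\operatorname{tr}H(\Gamma(K)-\mathbb E\Gamma(K))\big|\to0\quad\text{in probability.} \tag{4.7}$$

Measure matrices in the operator norm. Because $\|A\|_{\rm op}\le1$, the vector $\chi_t$ and its derivatives in $(X_t,\epsilon_t,K)$ are bounded by a fixed polynomial in $\|X_t\|_{\rm op}$ and $|\epsilon_t|$. Hence, on $\mathcal G$, the expression in (4.7) is $C$-Lipschitz in $(K,H)$.

Now fix $(K,H)$. On the convex set $\{\|X_t\|_{\rm op}\le L_1,\ |\epsilon_t|\le2\sigma\}$, the function $\chi_t^\top H\chi_t$ is bounded and $C$-Lipschitz for the Euclidean norm of $(X_t,\epsilon_t)$. Extend it from this set to a bounded $C$-Lipschitz function. This changes its mean by $O(e^{-cm})$. The average of the $T$ extensions is a $C/\sqrt{mT}$-Lipschitz function of a standard Gaussian vector. It thus deviates from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2mT}$.

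The pairs $(K,H)$ have a $\delta$-net of size $(C/\delta)^{Cm^2}$. Since $T/m\to\infty$, a union bound for each fixed $\delta$ proves (4.7). □

### 4.2 The Lower Bound

We pass to a bounded kernel by adding a small multiple of $\|V-W\|^2$ to the objective. This device is taken from [7].

**Proof of Theorem 2.1(b).** Fix $0<\gamma\le\min(1,\eta/(4L^2))$. The terms $o(1)$ below are controlled by the supremum in Lemma 4.2, and so are uniform in $\Omega$ and $\hat W$. We may assume that $\|\hat W-W\|^2\le R_*$, which is at most $L^2$ by (2.2).

Let $V$ minimize $\frac12\operatorname{Err}(V)+\Omega(V)+\frac\gamma2\|V-W\|^2$, and let $E=V-W$. Since $Z(\hat W)\in\partial\Omega(\hat W)$, the objective (2.1) at $V$ exceeds its minimum by at least $\frac1{2T}\sum_t|X_t(v_t-\hat w_t)|^2$. Comparing the perturbed objective at $V$ and at $\hat W$ gives
$$\frac1T\sum_t|X_t(v_t-\hat w_t)|^2+\gamma\|E\|^2\le\gamma\|\hat W-W\|^2 .$$
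Consequently,
$$\|E\|\le\|\hat W-W\|,\qquad \operatorname{Err}(V)\ge(\sqrt\eta-L\sqrt\gamma)^2\ge\eta/4. \tag{4.8}$$

The matrix $S=Z(V)-\gamma E$ belongs to $\partial\Omega(V)$. Take a simultaneous singular value decomposition of $S$ and $V$. Let $K$ have the left singular vectors as eigenvectors, with eigenvalues
$$\frac{s_i(V)}{s_i(S)+\gamma s_i(V)},$$
where $0/0=0$. Then $0\preceq K\preceq I/\gamma$ and $V=K(S+\gamma V)=K(Z(V)+\gamma W)$. This is equation (4.2), so $E=E(K)$.

Put $q=q(K)$ and define $U$ and $\theta$ by (4.1). By (4.8) we have $\theta\le\theta_*\le\sigma^2+L^2$. Lemma 4.2 gives $q^2\theta\ge\eta/4-o(1)$. Hence $q\ge q_0$, for a constant $q_0>0$ which does not depend on $\gamma$.

Since $S/q\in\partial(\Omega/q)(V)$, we have
$$V=\operatorname{prox}_{\Omega/q}(V+S/q)=\operatorname{prox}_{\Omega/q}(W+U-\gamma E/q).$$
We replace the argument by the sum of the ideal pair from Lemma 4.1 and apply Theorem 3.1. As the proximal map is 1-Lipschitz,
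$$\|E\|\ge\sqrt{\rho(\theta)}-\gamma L/q_0-o(1).$$
Since $\rho(\theta)\le L^2$, it follows that $\sigma^2+\rho(\theta)-\theta\le2\gamma L^2/q_0+o(1)$. By (4.8) and (2.4),
$$R_*-\|\hat W-W\|^2\le\theta_*-\theta\le\frac{\sigma^2+L^2}{\sigma^2}\cdot\frac{2\gamma L^2}{q_0}+o(1).$$
It remains to choose $\gamma$ so that the first term on the right is at most $\eta/2$. □

### 4.3 The Trace Norm Attains the Bound

The kernel learned by the trace norm has trace $O(m)$, but it may have large eigenvalues. We first show that these can harm only a few tasks. For $K_0\succeq0$, let
$$P_t=K_0^{1/2}\big(I+K_0^{1/2}X_t^\top X_tK_0^{1/2}\big)^{-1}K_0^{1/2}=(I+K_0X_t^\top X_t)^{-1}K_0,\qquad p_t=\|P_t\|_{\rm op}.$$

**Lemma 4.3.** *For every $C_1\ge1$ there are constants $\bar p\ge1$ and $C$ with the following property. With probability tending to one, every $K_0\succeq0$ with $\operatorname{tr}K_0\le C_1m$ satisfies $\sum_{t:\,p_t>\bar p}p_t\le Cm$.*

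**Proof.** Say that task $t$ is *bad* for a subspace of $\mathbb R^d$ if $|X_tx|<|x|/4$ for some $x$ in that subspace. Let $1\le n\le m/16$. For a fixed $d\times n$ matrix $Q$ with orthonormal columns, the least singular value of $X_tQ$ is below $1/2$ with probability at most $e^{-m/32}$. Such matrices $Q$ have a $1/(4L_1)$-net in the operator norm of size $e^{Cnm}$.

The probability that some point of the net fails in this way for $C'n$ tasks is at most $e^{Cnm}(Te^{-m/32})^{C'n}$. This is at most $e^{-nm}$ for a suitable integer constant $C'$ and large $m$. Summing over $n$ and intersecting with $\mathcal G$, we may assume that every subspace of dimension $n\le m/16$ has at most $C'n$ bad tasks.

Let $n(\kappa)$ be the number of eigenvalues of $K_0$ above $\kappa$, and let $\mathcal V_\kappa$ be the span of their eigenvectors. For $\kappa\ge16C_1$ we have $n(\kappa)\le m/16$. Suppose that $t$ is not bad for $\mathcal V_\kappa$. The number $p_t$ is the maximum of $|x|^2$ over vectors $x=K_0^{1/2}a$ with $|a|^2+|X_tx|^2\le1$. Write $x=x'+x''$, with $x'\in\mathcal V_\kappa$ and $x''\perp\mathcal V_\kappa$. Then
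$$|x''|^2\le\kappa,\qquad |x'|\le4|X_tx'|\le4(1+L_1\sqrt\kappa).$$
Thus $p_t\le C_2\kappa$ for a constant $C_2\ge1$.

Put $\bar p=16C_1C_2$. For every $p\ge\bar p$, at most $C'n(p/C_2)$ tasks have $p_t>p$. Therefore
$$\sum_{t:\,p_t>\bar p}p_t\le C'\bar p\,n(\bar p/C_2)+C'\int_{\bar p}^\infty n(p/C_2)\,dp\le2C'C_2\operatorname{tr}K_0. \qquad\square$$

**Proof of Theorem 2.1(a).** We work on $\mathcal G$. Constants in this proof do not depend on $\gamma$.

*Step 1: the solution has small defect.* Let $\hat E=\hat W-W$ and $K_0=[\hat W,\hat W]^{1/2}/\lambda_*$. The optimality condition for the trace norm gives $\hat W=K_0Z(\hat W)$. By (2.2) and (2.3), we have $\lambda_*\ge c/\sqrt m$. Comparing $\hat W$ with $0$ in (2.1) then gives
$$\operatorname{tr}K_0=\|\hat W\|_{\rm tr}/\lambda_*\le\operatorname{Err}(0)/(2\lambda_*^2)\le C_1m .$$
Moreover, $\hat w_t=P_tX_t^\top y_t$ and $P_tX_t^\top X_tP_t\preceq P_t$, so that $|\hat e_t|^2\le C(1+p_t)$. In particular, $\|\hat E\|\le C$ by Lemma 4.3.

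Fix $\gamma\in(0,1]$, and put $K=K_0(I+\gamma K_0)^{-1}$, $E=E(K)$ and $q=q(K)$. By (4.3), $q\ge1/(1+C_1)$. Multiplying (4.2) by $I+\gamma K_0$ gives
$$W+E=K_0\big(Z(W+E)-\gamma E\big).$$
Subtracting this from $\hat W=K_0Z(\hat W)$, we find $\hat e_t=(I+\gamma P_t)e_t$. As $P_t\succeq0$, it follows that $|\hat e_t-e_t|\le\min(1,\gamma p_t)|\hat e_t|$. Lemma 4.3 now yields
$$\|\hat E-E\|^2\le C\gamma^2+Cm/T .$$
On $\mathcal G$, and for $q$ bounded below, the defect is Lipschitz in $E$ on bounded sets. Hence $\operatorname{def}(\hat E,q)\le C\gamma+o(1)$ by Lemma 4.2. Letting $\gamma$ tend to zero sufficiently slowly, we obtain a number $q\in[1/(1+C_1),1]$ with $\operatorname{def}(\hat E,q)=o(1)$. This holds in probability, uniformly over the solutions $\hat W$.

*Step 2: identifying the error.* Define $U$ and $\theta$ from $(\hat E,q)$ by (4.1). Let $\tau=\sqrt{\theta/m}$ and $a=\lambda_*/(q\tau)$. Then $\hat W$ is the proximal point of $W+U$ for the regularizer $a\tau\|\cdot\|_{\rm tr}$. By Lemma 4.1, both formulas in (3.1) hold for $\hat W$ up to $o(1)$, with $r_i=\min(a\tau,\nu_i)$.

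Theorem 3.1 and (2.4) give $\theta\ge\theta_*-o(1)$. Since $g_i$ is nondecreasing and $g_i'(\theta)\le1/(2\theta)$, this implies
$$g_i(\theta)\ge g_i(\theta_*)-o(1)\quad\text{uniformly in }i. \tag{4.9}$$
It remains to show that $\theta\le\theta_*+o(1)$. Put $a_*=h(\theta_*)$ and $q_*=\sigma^2/\theta_*$. The definitions of $\theta_*$, $\lambda_*$ and $a$ say that
$$1-q_*=\frac dm(1-a_*^2),\qquad qa\sqrt\theta=q_*a_*\sqrt{\theta_*}. \tag{4.10}$$

Suppose first that $a\ge a_*$. The third term of the defect, the second formula in (3.1) and (4.9) give
$$1-q=\frac1m\sum_i\big(1-ag_i(\theta)\big)_++o(1)\le\frac1m\sum_i\big(1-a_*g_i(\theta_*)\big)+o(1)=1-q_*+o(1).$$
Thus $q\ge q_*-o(1)$, and (4.10) implies $\theta\le\theta_*+o(1)$.

Suppose next that $a<a_*$. Then $a<1$, so $r_i=a\tau$ for all $i$. By (3.1) and (4.9),
$$\|\hat E\|^2-\langle U,\hat E\rangle=d\tau^2a\big(a-h(\theta)\big)+o(1)\le o(1).$$
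The left side equals $q\theta-\sigma^2+o(1)$, so $q\theta\le\sigma^2+o(1)$. Now (4.10) gives
$$\frac{\sigma^2}{\sqrt{\theta_*}}=\frac a{a_*}\,q\sqrt\theta\le\frac{\sigma^2+o(1)}{\sqrt\theta},$$
and again $\theta\le\theta_*+o(1)$.

In both cases $\|\hat E\|^2=\theta-\sigma^2=R_*+o(1)$. □

The proof also shows that $\operatorname{Err}(\hat W)=q^2\theta+o(1)$ is bounded away from zero. For small $\eta$, the trace norm solution therefore belongs to the class of solutions considered in part (b).

## 5 Two Ways to Beat the Trace Norm

In this section, we show that convexity and the condition $T/d\to\infty$ are both needed. We begin with the dependence on the Schatten exponent. For an ideal pair $(W,U)$ and $p>0$, let $R(p)$ be the infimum of $\|V-W\|^2$ over all $\lambda>0$ and all global minimizers $V$ of
$$\tfrac12\|W+U-V\|^2+\frac\lambda p\sum_is_i(V)^p .$$

**Proposition 5.1.** *If $\Sigma$ is not a multiple of the identity, then $R(p)$ is strictly increasing on $[1,\infty)$, and $R(p)<R(1)$ for all $p<1$ sufficiently close to $1$.*

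**Proof.** By von Neumann's trace inequality and its equality case, every minimizer has the form considered in (3.1). Its singular values $s=\nu_i-r_i$ minimize $\frac12(\nu_i-s)^2+\lambda s^p/p$ over $s\ge0$. By (3.1), we need only compare the distances $|r_i-\tau^2/\nu_i|$.

For $a>0$, define $b\in(0,\tau)$ by $b(a+b)=\tau^2$, and take $\lambda=ba^{1-p}$. For $p>1$, every $\lambda>0$ arises in this way. A positive minimizer $s$ satisfies
$$r_i=\nu_i-s=b\,(s/a)^{p-1}. \tag{5.1}$$
Fix $a$ and let $p$ increase from $1$, where $r_i=b$. There are three cases.

* If $\nu_i>a+b$, then $\tau^2/\nu_i<b$ and $s>a$, and $r_i$ strictly increases with $p$.
* If $\nu_i<a+b$, then $\tau^2/\nu_i>b$ and $s<a$, and $r_i$ strictly decreases with $p$.
* If $\nu_i=a+b$, then $r_i=b=\tau^2/\nu_i$ for all $p$.

The $\nu_i$ are not all equal, so for each $a$ the error strictly increases with $p$.

To deduce the first claim, we check that $R(p)$ is attained for $p>1$. By (3.1), a small positive $\lambda$ improves on the limit $\lambda=0$. As $\lambda\to\infty$, the numbers $s_i=s_i(V)$ tend to zero with bounded ratios. The error $\operatorname{tr}\Sigma+\sum_i(s_i^2-2s_i\mu_i/\nu_i)$ is then eventually below its limit $\operatorname{tr}\Sigma$. Hence the infimum is attained at some $\lambda\in(0,\infty)$.

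For the second claim, choose $a$ so that $b=\tau h(\theta)$, which is optimal for $p=1$ by Theorem 3.1. As $p\uparrow1$, the scalar minimizers converge to $\nu_i-b>0$, so (5.1) holds and $r_i\to b$. If $\nu_i\neq a+b$, then for $p$ close to $1$ equation (5.1) places $r_i$ strictly between $b$ and $\tau^2/\nu_i$. If $\nu_i=a+b$, the only solution of (5.1) near $a$ is $s=a$. The error is therefore strictly smaller than $R(1)$. □

This agrees with the findings of [2], although their data are not isotropic. Next, we return to Gaussian designs and show that no fixed ratio $T/d$ suffices in Theorem 2.1.

**Proposition 5.2.** *Fix $\sigma>0$ and an integer $k\ge1$. Let $m=4d$, $T=kd$ and $d\to\infty$. There are a constant $c>0$ and task matrices with $\max_t|w_t|\le2$ such that, with probability tending to one, a ridge regression solution $\bar W$ and the trace norm solutions $\hat W_\lambda$ satisfy*
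$$\inf_{\lambda\ge0}\|\hat W_\lambda-W\|^2\ge\|\bar W-W\|^2+c .$$

**Proof.** Draw $W$ with independent $N(0,1/d)$ entries. Its columns have norm at most $2$ with probability tending to one. By Fubini's theorem, it suffices to prove the inequality for this random $W$.

The posterior mean $\bar W$ solves (2.1) with $\Omega=\frac\kappa2\|\cdot\|^2$ and $\kappa=\sigma^2/4$. In particular, $Z(\bar W)=\kappa\bar W$. With probability tending to one, all singular values of all $X_t$ lie in $[1/4,2]$. By strong convexity, the path $\lambda\mapsto\hat W_\lambda$ is then $16\sqrt d$-Lipschitz. It equals zero for $\lambda\ge\|Z(0)\|$, so its length is $O(\sqrt d)$.

Given the data, $\langle W-\bar W,V\rangle$ is a centered Gaussian variable with variance at most $\|V\|^2/(dT)$. Integrating along the path shows that $\sup_\lambda|\langle W-\bar W,\hat W_\lambda-\bar W\rangle|\to0$ in probability. Hence, uniformly in $\lambda$,
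$$\|\hat W_\lambda-W\|^2=\|\bar W-W\|^2+\|\hat W_\lambda-\bar W\|^2+o(1).$$

For each $i$, optimality requires $s_i(\hat W_\lambda)=0$ or $s_i(Z(\hat W_\lambda))=\lambda$. The map $Z$ is 4-Lipschitz, and $\sum_i(s_i(V)-s_i(V'))^2\le\|V-V'\|^2$ for all $V,V'$ [5]. Therefore
$$\sum_i\operatorname{dist}\big(s_i(\bar W),\{0,\lambda/\kappa\}\big)^2\le(1+16/\kappa^2)\,\|\hat W_\lambda-\bar W\|^2. \tag{5.2}$$

The columns of $\bar W$ are independent, identically distributed and rotation invariant. Given $X_t$, the column $\bar w_t$ is centered Gaussian with covariance $\frac1dX_t^\top X_t(X_t^\top X_t+\kappa I)^{-1}$. By the Marchenko–Pastur law, its norm converges in mean square to a constant $a>0$. Thus $\bar W$ can be coupled with a matrix of independent $N(0,a^2/d)$ entries at distance $o(1)$.

Applying the Marchenko–Pastur law again, the empirical distribution of the numbers $\sqrt d\,s_i(\bar W)$ converges to a law without atoms. The left side of (5.2) is therefore bounded below by a positive constant, uniformly in $\lambda$. □

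## 6 Conclusion

We have shown that, with isotropic inputs and many tasks, the freedom to choose a convex spectral function brings no asymptotic gain over tuning the trace norm. The cause is a conflict of orderings: the Bayes rule shrinks large singular values least, while a convex penalty must shrink them most. Within this model, an improvement requires giving up convexity, or having a number of tasks comparable to the number of features, with one possible exception that our theorem leaves open. This is the case of interpolating solutions selected by a fixed regularizer. We have also proved the advantage of $p<1$ only for ideal pairs, and it would be interesting to establish it for Gaussian designs. A further question is which convex spectral regularizer is best when the inputs are correlated.

## References

[1] A. Argyriou, T. Evgeniou, and M. Pontil. Convex multi-task feature learning. *Machine Learning*, 73, 2008.

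[2] A. Argyriou, C. A. Micchelli, M. Pontil, and Y. Ying. A spectral regularization framework for multi-task structure learning. In *Advances in Neural Information Processing Systems 20*, 2007.

[3] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*, 58, 2012.

[4] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 2021.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] E. Boursier, M. Konobeev, and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. In *Conference on Learning Theory*, 2022.

[7] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50, 2022.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

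[9] D. L. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, 59, 2013.

[10] B. Efron and C. Morris. Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, 59, 1972.

[11] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.

[12] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50, 2022.

[13] L. Jacob, F. Bach, and J.-P. Vert. Clustered multi-task learning: a convex formulation. In *Advances in Neural Information Processing Systems 21*, 2008.

[14] O. Leong, E. O'Reilly, Y. S. Soh, and V. Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597, 2022.

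[15] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 2, 1995.

[16] A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. In *Conference on Learning Theory*, 2013.

[17] A. M. McDonald, M. Pontil, and D. Stamos. New perspectives on $k$-support and cluster norms. *Journal of Machine Learning Research*, 17, 2016.

[18] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

[19] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

[20] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[21] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference*, 13, 2024.
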